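\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand{\innp}[1]{\left\langle #1 \right\rangle}
\newcommand{\xh}{\hat{x}}
\newcommand{\zh}{\hat{z}}
\newcommand{\axgd}{\textsc{axgd}\xspace}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Accelerated Extra-Gradient Descent:\\ A Short Proof by Exchanging Tangents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Diakonikolas and Orecchia that Accelerated
Extra-Gradient Descent (\axgd) minimizes smooth convex functions at the rate $1/k^2$.
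The algorithm, the step-size condition and the constant are unchanged, and the norm, the
feasible set and the prox function are arbitrary.

The usual analysis of an extra-gradient method isolates an error term containing the
difference of two gradients, and then cancels it. In our proof that term never appears.
The two gradients of an iteration are the slopes of two tangents to one convex function.
Exchanging the first tangent for the second costs at most a quadratic, which the prox
function supplies. The theorem follows from one chain of inequalities between function
values.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f$ be an $L$-smooth convex function on a closed convex set $X\subseteq\mathbb{R}^n$,
with a minimizer $x^*$. Nesterov~\cite{Nes83} showed that $k$ gradient queries suffice to
reach error $O(1/k^2)$. Diakonikolas and Orecchia~\cite{DO18} obtained this rate with a
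predictor-corrector scheme, \axgd. Their main theorem~\cite[Theorem~2.5]{DO18} concerns a
$\sigma$-strongly convex prox function $\psi$ and step sizes $a_k$ with partial sums $A_k$.
It states that the iterates started from $\xh_0$ satisfy
\[
f(x_k)-f(x^*)\le \frac{D_\psi(x^*,\xh_0)}{A_k},
\qquad\text{provided that } \frac{a_i^2}{A_i}\le\frac{\sigma}{L}\text{ for all } i.
\]
Their proof sets up an approximate duality gap and bounds its change in one step as the
discretization error of a continuous-time dynamics. It rewrites that error with the
three-point identity for the Bregman divergence of the conjugate $\psi^*$, converts these
divergences into primal distances, and absorbs the remaining inner product by the
Cauchy--Schwarz and Young inequalities. The initial gap needs a separate computation.

\paragraph*{Our Main Contribution}
We prove the same theorem by a single induction, directly from the definitions of convexity,
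smoothness and strong convexity. The whole argument is Fact~\ref{fact:growth},
Lemma~\ref{lem:tangents} and the proof of Theorem~\ref{thm:main}.

The idea is as follows. The predictor half of \axgd is an ordinary accelerated step, which
adds a tangent to a lower model of the objective and minimizes the result, say at $w$. The
model then has $\frac{\sigma}{2}\|u-w\|^2$ to spare at every point $u$. The corrector half
replaces that tangent by the tangent at $w$. But for a $\sigma$-smooth convex function, the
tangent at $w$ is never more than $\frac{\sigma}{2}\|u-w\|^2$ below \emph{any} other tangent.
So the exchange is already paid for, and there is no need to estimate how close the two
gradients are. The proof uses no conjugate calculus, Bregman identity, regret bound, dual
norm, or Cauchy--Schwarz or Young inequality, and the first iteration is not a special case.

\paragraph*{Other Technical Contributions}
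With an additive error, the same chain handles objectives with H\"older-continuous gradients
and non-smooth Lipschitz objectives (Section~\ref{sec:holder}). The main theorem does not
depend on this.

\subsection{Related Work}

Extra-gradient steps go back to Korpelevich~\cite{Kor76}, with non-Euclidean versions due to
Nemirovski~\cite{Nem04} and Nesterov~\cite{Nes07}. The simplest earlier route to results of
the \axgd type that we know comes from online learning. It combines the anytime
online-to-batch conversion of Cutkosky~\cite{Cut19} and Kavis et al.~\cite[Lemma~1]{KLBC19}
with an optimistic regret bound~\cite{RS13}; see~\cite{KLBC19} and Joulani et
al.~\cite{JRGS20}. These papers treat close relatives of \axgd, and their argument adapts to
\axgd itself. Section~\ref{sec:compare} compares it with ours.

Several of our ingredients are known. The invariant we maintain is Nesterov's estimate
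sequence~\cite{Nes05}, which is also the lower bound in the approximate duality
gap~\cite{DO18,DO19}. Our treatment of the predictor is the standard analysis of accelerated
dual averaging~\cite{Nes05,Tse08}. The function whose tangents we exchange is, up to a
constant, the contracted objective of Doikov and Nesterov~\cite{DN20}. Kovalev and
Borodich~\cite[Section~4.2]{KB24} use the same change of variables for a very short proof of
Nesterov's method; see also~\cite[Section~4.5]{G+26}.

Closest to our treatment of the corrector is the work of Cohen, Sidford and
Tian~\cite[Lemma~2 and display~(7)]{CST21}. They observe that, for a gradient field, the error
term of Mirror-Prox can be bounded through function values. The three tangent inequalities in
our chain are the ones behind that observation. What we add is to apply them to the estimate
sequence of \axgd itself, which removes both the error term and the decomposition that
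produces it. We have not seen this proof elsewhere.

\subsection{Preliminaries}\label{sec:prelims}

Fix a norm $\|\cdot\|$ on $\mathbb{R}^n$ and a nonempty closed convex set $X$. Until
Section~\ref{sec:holder}, all functions are real-valued and differentiable on $X$.

\begin{definition}\label{def:basic}
The Bregman divergence of $\phi$ is $D_\phi(u,p)=\phi(u)-\phi(p)-\innp{\nabla\phi(p),u-p}$.
The function $\phi$ is \emph{convex} if $D_\phi(u,p)\ge0$, \emph{$L$-smooth} if
$D_\phi(u,p)\le\frac L2\|u-p\|^2$, and \emph{$\sigma$-strongly convex} if
$D_\phi(u,p)\ge\frac\sigma2\|u-p\|^2$, in each case for all $u,p\in X$.
\end{definition}

These are the definitions of~\cite{DO18}. A function with an $L$-Lipschitz gradient is
$L$-smooth, by integration along a segment, so that form of the hypothesis is covered too.

\begin{fact}\label{fact:growth}
If $\phi$ is $\sigma$-strongly convex and $p$ minimizes $\phi$ over $X$, then
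$\phi(p)+\frac\sigma2\|u-p\|^2\le\phi(u)$ for all $u\in X$.
\end{fact}
\begin{proof}
The segment from $p$ to $u$ lies in $X$, so $\innp{\nabla\phi(p),u-p}\ge0$. Hence
$\phi(u)-\phi(p)\ge D_\phi(u,p)$.
\end{proof}

Throughout, $\psi$ is $\sigma$-strongly convex with $\sigma>0$. As is customary,
$\nabla\psi^*(z)$ denotes the unique minimizer of $\psi-\innp{z,\cdot}$ over $X$. For us this
is only notation.

\section{Accelerated Extra-Gradient Descent}\label{sec:axgd}

Let $a_1,a_2,\dots$ be positive, and let $A_k=a_1+\dots+a_k$, with $A_0=0$. The method
of~\cite{DO18} starts from any $x_0=\xh_0\in X$ and $z_0=\nabla\psi(\xh_0)$, and repeats the
following step.

\medskip\noindent
\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Iteration $k\ge0$ of \axgd.} With $T(u)=(A_kx_k+a_{k+1}u)/A_{k+1}$, set
\begin{equation}\label{eq:axgd}
\begin{aligned}
v&=\nabla\psi^*(z_k), &\qquad \xh_k&=T(v), &\qquad \zh_k&=z_k-a_{k+1}\nabla f(\xh_k),\\
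w&=\nabla\psi^*(\zh_k), & x_{k+1}&=T(w), & z_{k+1}&=z_k-a_{k+1}\nabla f(x_{k+1}).
\end{aligned}
\end{equation}
\end{minipage}}
\medskip

We suppress the index $k$ on objects used within one iteration, such as $T$, $v$ and $w$. Since
$T$ maps $X$ into $X$, all query points are feasible.

\subsection{The Contracted Objective}

For iteration $k$, define the contracted objective $h$ and its tangent $\ell_p$ at $p\in X$ by
\[
h(u)=A_{k+1}f(T(u))-A_kf(x_k),\qquad
\ell_p(u)=h(p)+a_{k+1}\innp{\nabla f(T(p)),u-p}.
\]
The two vectors subtracted from $z_k$ in~\eqref{eq:axgd} are the slopes of $\ell_v$ and
$\ell_w$.

\begin{lemma}\label{lem:tangents}
If $f$ is convex and $L$-smooth and $a_{k+1}^2/A_{k+1}\le\sigma/L$, then $h\le a_{k+1}f$ on
$X$, and
\begin{equation}\label{eq:tangents}
\ell_p(u)\le h(u)\le \ell_p(u)+\tfrac\sigma2\|u-p\|^2\qquad\text{for all }u,p\in X.
\end{equation}
\end{lemma}
\begin{proof}
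The first claim is Jensen's inequality. Since $T(u)-T(p)=\frac{a_{k+1}}{A_{k+1}}(u-p)$, we have
$h(u)-\ell_p(u)=A_{k+1}D_f(T(u),T(p))$, which lies between $0$ and
$\frac{La_{k+1}^2}{2A_{k+1}}\|u-p\|^2$.
\end{proof}

\subsection{Smooth Minimization}

\begin{theorem}\label{thm:main}
Let $f$ be convex and $L$-smooth on $X$, with minimizer $x^*$, and let $\psi$ be
$\sigma$-strongly convex. If $a_k^2/A_k\le\sigma/L$ for all $k\ge1$, then the iterates of \axgd
satisfy
\[
f(x_k)-f(x^*)\le\frac{D_\psi(x^*,\xh_0)}{A_k}\qquad\text{for all }k\ge1.
\]
In particular, for $a_k=\frac{k+1}{2}\cdot\frac\sigma L$ and the Euclidean prox
function\footnote{That the norm is Euclidean in this special case is implicit in~\cite{DO18}.
If $\frac\sigma2\|\cdot\|^2$ is $\sigma$-strongly convex on $\mathbb{R}^n$, then
$\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2\|y\|^2$. Substituting $x+y$ and $x-y$ for $x$ and $y$ gives
the reverse inequality, hence the parallelogram law.} $\psi=\frac\sigma2\|\cdot\|^2$,
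\[
f(x_k)-f(x^*)\le\frac{2L}{(k+1)^2}\|x^*-\xh_0\|^2.
\]
\end{theorem}
\begin{proof}
We construct, by induction, functions $M_k=\psi-\innp{z_k,\cdot}+\text{const}$ such that
\begin{equation}\label{eq:invariant}
A_kf(x_k)\;\le\; M_k(u)\;\le\; A_kf(u)+D_\psi(u,\xh_0)\qquad\text{for all }u\in X.
\end{equation}
Taking $u=x^*$ then gives the first claim. For $k=0$, take $M_0=D_\psi(\cdot,\xh_0)\ge0$.

Given $M_k$, let $M_{k+1}=M_k+\ell_w$, which has the required form by~\eqref{eq:axgd}. The
upper bound in~\eqref{eq:invariant} is preserved because $\ell_w\le h\le a_{k+1}f$. For the
lower bound, \eqref{eq:axgd} says that $v$ minimizes $M_k$ and $w$ minimizes $M_k+\ell_v$. Both
functions are $\sigma$-strongly convex, so for every $u\in X$,
\begin{align*}
A_{k+1}f(x_{k+1})
&\le M_k(v)+h(w)
  &&\text{as $A_kf(x_k)\le M_k(v)$ and $x_{k+1}=T(w)$}\\
&\le M_k(v)+\tfrac\sigma2\|w-v\|^2+\ell_v(w)
  &&\text{by \eqref{eq:tangents}}\\
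&\le M_k(w)+\ell_v(w)
  &&\text{by Fact~\ref{fact:growth} for $M_k$}\\
&\le M_k(u)+\ell_v(u)-\tfrac\sigma2\|u-w\|^2
  &&\text{by Fact~\ref{fact:growth} for $M_k+\ell_v$}\\
&\le M_k(u)+\ell_w(u)=M_{k+1}(u)
  &&\text{as $\ell_v\le h\le\ell_w+\tfrac\sigma2\|\cdot-\,w\|^2$.}
\end{align*}
This completes the induction.

In the special case, $A_k=\frac{\sigma}{4L}k(k+3)\ge\frac{\sigma}{4L}(k+1)^2=\frac L\sigma
a_k^2$ for $k\ge1$, so the step-size condition holds. The second claim follows from this bound
on $A_k$ and $D_\psi(x^*,\xh_0)=\frac\sigma2\|x^*-\xh_0\|^2$.
\end{proof}

\subsection{Comparison with Earlier Arguments}\label{sec:compare}

To show what has been removed, we outline the online-learning argument as it applies to \axgd.
Write $v_i,w_i$ for the points $v,w$ of iteration $i$, and let $g_i=a_{i+1}\nabla f(x_{i+1})$
and $\hat g_i=a_{i+1}\nabla f(\xh_i)$. The argument has three stages, each with its own proof.
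\begin{enumerate}
\item The online-to-batch conversion gives
$A_k(f(x_k)-f(x^*))\le\sum_{i<k}\innp{g_i,w_i-x^*}$.
\item The optimistic regret bound shows that this sum is at most
\[
D_\psi(x^*,\xh_0)+\sum_{i<k}\Big(\innp{g_i-\hat g_i,\,w_i-v_{i+1}}
-\tfrac\sigma2\|w_i-v_i\|^2-\tfrac\sigma2\|v_{i+1}-w_i\|^2\Big).
\]
\item Each summand is shown to be nonpositive. One splits the inner product with the dual norm,
bounds $\|g_i-\hat g_i\|_*$ by Lipschitz continuity of $\nabla f$, and applies Young's
inequality.
\end{enumerate}
The proof in~\cite{DO18} reaches the same summand through its discretization error. The
observation of~\cite{CST21} gives another way to carry out the third stage, but keeps the
second.

In our proof, the first stage shrinks to $\ell_w\le h\le a_{k+1}f$. The summand is never formed,
so there is nothing to cancel afterwards, and the third prox point $v_{i+1}$ plays no role in
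iteration $i$. Moreover, the first three lines of our chain are already needed for ordinary
accelerated dual averaging, which sets $z_{k+1}=\zh_k$ and $M_{k+1}=M_k+\ell_v$. The extra
gradient costs only the last two lines, and these reuse Fact~\ref{fact:growth}
and~\eqref{eq:tangents}.

\subsection{Weaker Smoothness: H\"older Gradients and Lipschitz Objectives}\label{sec:holder}

Let $f$ be convex, and suppose that for some $\nu\in[0,1)$,
\begin{equation}\label{eq:holder}
D_f(u,p)\le\tfrac{L_\nu}{1+\nu}\|u-p\|^{1+\nu}\qquad\text{for all }u,p\in X.
\end{equation}
This holds if $\nabla f$ is $\nu$-H\"older with constant $L_\nu$. It holds with $\nu=0$ and
$L_0=2G$ if $f$ is $G$-Lipschitz; when such an $f$ is not differentiable, $\nabla f$ denotes a
fixed choice of subgradients of dual norm at most $G$. Following~\cite{DGN14,Nes15}, we
treat~\eqref{eq:holder} as smoothness up to an additive error.

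\begin{proposition}\label{prop:holder}
Under~\eqref{eq:holder}, for any positive step sizes and all $k\ge1$,
\[
A_k\big(f(x_k)-f(x^*)\big)\le D_\psi(x^*,\xh_0)+\sigma\sum_{i=1}^k r_i^2,
\qquad\text{where }r_i=\Big(\frac{L_\nu a_i^{1+\nu}}{\sigma A_i^\nu}\Big)^{\frac1{1-\nu}}.
\]
\end{proposition}
\begin{proof}
Let $r=r_{k+1}$ and $t=\|u-p\|$. The computation in Lemma~\ref{lem:tangents} now gives
\[
0\le h(u)-\ell_p(u)\le\tfrac{\sigma}{1+\nu}\,r^{1-\nu}t^{1+\nu}
\le\tfrac\sigma2t^2+\tfrac\sigma2r^2.
\]
The last inequality holds because $\frac{1}{1+\nu}r^{1-\nu}t^{1+\nu}-\frac12t^2$ is largest at
$t=r$. The chain in the proof of Theorem~\ref{thm:main} uses the upper bound
in~\eqref{eq:tangents} twice. Hence the lower bound in~\eqref{eq:invariant} becomes
$A_kf(x_k)\le M_k(u)+\sigma\sum_{i\le k}r_i^2$, and the upper bound is unchanged.
\end{proof}

Write $D=D_\psi(x^*,\xh_0)$ and assume $D>0$. For a $G$-Lipschitz objective, take
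$a_k=\sqrt{\sigma D/(8G^2k)}$. Then $\sigma r_i^2=D/(2i)$ and $A_k\ge ka_k$, so
\[
f(x_k)-f(x^*)\le\sqrt2\,(3+\ln k)\,G\sqrt{D/(\sigma k)}.
\]
This is the bound of~\cite[Theorem~2.8]{DO18}, for the same steps and with a smaller constant.

For general $\nu$, fix a horizon $K$ and $R>0$ with $D\le\sigma R^2$, and take
$a_k=2^{-\nu}\frac{\sigma}{L_\nu}(R/\sqrt K)^{1-\nu}k^\nu$. Then $A_k\ge ka_k/2$, so
$r_i^2\le R^2/K$ and
\[
f(x_K)-f(x^*)\le2^{2+\nu}L_\nu R^{1+\nu}K^{-\frac{1+3\nu}{2}}.
\]
The exponent is that of~\cite[Theorem~2.7]{DO18}. That theorem is stated for a different,
horizon-free choice of steps, and we do not claim it in that form.

\section{Conclusion}

The rate of \axgd follows from the estimate-sequence argument for an ordinary accelerated step
and one exchange of tangents, paid for by a quadratic term that the ordinary argument discards.
Because the proof compares function values, it is specific to minimization and does not replace
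the analysis of Mirror-Prox for general monotone operators. It also gives the same worst-case
bound with and without the corrector, so it leaves open why \axgd appeared more tolerant of
noise in some of the experiments of~\cite{DO18}.

\end{document}
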